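# Comb-shaped retrieval in neural associative memory and the oscillations of the Willshaw-Palm distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons in the Willshaw model compare their dendritic potential with a threshold. This is optimal under the binomial approximation. The exact Willshaw-Palm distribution, however, oscillates, and I ask whether a neuron can make use of the oscillations. The setting is one-step hetero-associative retrieval without synaptic noise, for fixed or random pattern activity, from addresses with many more false than correct one-entries. Under mild sparseness conditions, one quadratic function governs the capacities of the best threshold, the best function of the potential, and the best function of potential and unit usage. It has to be minimized over the reals, minimized over the integers, and evaluated at 1, respectively. For example, let both populations have $n$ neurons and activity $k=n^\alpha$, $0<\alpha<1$, and let the address contain a fraction $\lambda$ of the correct and a fraction $\delta$ of the other units. If $\lambda/\delta>1$ is not an integer, the best threshold stores on the order of $(n/k)^{1-1/\lceil\lambda/\delta\rceil}$ patterns. A comb-shaped transfer function stores on the order of $n/\log n$ patterns for $\alpha\le1/2$ and $(n/k)^2\log n$ patterns for $\alpha>1/2$. The constants are determined exactly. If $\lambda/\delta$ is an integer and $\alpha\le 2/3$, no function of the potential stores more than $O((n/k)\log n)$ patterns. For $\alpha<3/5$, additional false one-entries can raise the capacity by a power of $n$.

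**Key words.** neural network, Willshaw model, unit usage, non-monotone transfer function, storage capacity, fault tolerance

**AMS subject classifications.** 92B20, 60C05, 60F10

## 1. Introduction

The *Willshaw* or *Steinbuch model* stores associations between sparse binary patterns in a matrix of binary synapses [18, 20, 15]. During retrieval each content neuron counts the active inputs that reach it through potentiated synapses. It fires if this *dendritic potential* reaches a threshold. Capacity analyses of the model, approximative and rigorous, are built on this rule [15, 17, 12, 8, 13]. If the potentials are approximated by binomial variables, the rule is indeed optimal, because the likelihood ratio is monotone.

The true potentials are not binomial. Buckingham and Willshaw [4] wrote their distribution as a mixture over the *unit usage*, the number of stored patterns in which the neuron took part. Knoblauch [11] computed this *Willshaw-Palm distribution* for fixed and random pattern activity. He described two deviations from the binomial law, a larger variance and *oscillatory modulations* (see also [10]), and gave conditions under which the moments of the two laws nevertheless agree. The established remedy for usage fluctuations is to tell each neuron its usage and to adjust its threshold accordingly [5, 7].

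An oscillating distribution raises a question that, to my knowledge, has not been asked. *Is a threshold the right way to read a Willshaw-Palm potential? If not, how much can be gained from the potential alone?*

Here I answer this question for addresses with heavy add noise, such as spontaneous background activity. The potential turns out to be a measurement of unit usage, and a matching address shifts the measurement by a known, generally fractional, amount. A threshold looks for a large value and is defeated by the usage fluctuations. But usage is an integer. A neuron can therefore fire whenever the measured usage is *not* an integer, and then the fluctuations do no harm. Its transfer function is a comb.

The gain is a power of the network size. Let both populations have size $n$ and activity $k=\lfloor n^\alpha\rfloor$, $0<\alpha<1$. Let the address contain $\lfloor\lambda k\rfloor$ correct and $\lfloor\delta(n-k)\rfloor$ false units, with $0<\delta<\lambda\le1$. Suppose that $\lambda/\delta$ has distance $d>0$ from the integers, and put $r=\lceil\lambda/\delta\rceil$. At output noise $\epsilon$, the pattern capacities of the best threshold and of the best function of the potential are

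$$M_{\rm thr}\sim(r!\,\epsilon)^{1/r}\Big(\frac nk\Big)^{1-1/r},\qquad 
M_{\rm pot}\sim\begin{cases}\dfrac{\delta d^2}{2(1-\chi\delta)}\,\dfrac{n}{\ln(n/k)},&\alpha\le1/2,\\[3mm](2\alpha-1)\,(n/k)^2\ln n,&\alpha>1/2,\end{cases}\tag{1.1}$$

where $\chi=1$ for fixed and $\chi=0$ for random address activity. Knowing the usage improves on $M_{\rm pot}$ by at most a constant factor, and for $\alpha>1/2$ only by a factor $1+o(1)$. At integer $\lambda/\delta$ there is a *resonance*: for $\alpha\le2/3$ the capacity $M_{\rm pot}$ drops to $O((n/k)\ln n)$.

Some ingredients have relatives elsewhere. Regularly spaced modes of compound distributions are classical [1]. Non-monotone neurons are known to improve Hopfield-type networks [14, 3], but a bounded number of switches is of no use here (Theorem 4.2). Helpful internal noise has been found in a different memory model [9]. The resonances resemble the loss of degrees of freedom of interference channels at rational gains [6].

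Section 2 defines the retrieval rules and sketches the mechanism. Section 3 describes the peaks of the Willshaw-Palm distribution. Section 4 determines when each kind of rule succeeds. Section 5 computes and compares the capacities.

## 2. Binary associative networks

**2.1. Learning and retrieving patterns.** We store $M$ independent pairs of address patterns $\mathbf u^\mu\in\{0,1\}^m$ and content patterns $\mathbf v^\mu\in\{0,1\}^n$ in the matrix
$$A_{ij}=\min\Big(1,\sum_{\mu=1}^M u_i^\mu v_j^\mu\Big).$$
Put $p=k/m$ and $q=l/n$. For *fixed activity* ($\chi=1$) an address pattern is a uniformly chosen set of $k$ units. For *random activity* ($\chi=0$) its units are active independently with probability $p$. Content patterns are independent of address patterns and have fixed or random activity $l$.

We retrieve the first pair from an address with $c\ge1$ correct and $f\ge1$ false one-entries, chosen independently of the other pairs and of $\mathbf v^1$. Let $z=c+f$. A content neuron is a *hi-unit* if it is active in $\mathbf v^1$, and a *lo-unit* otherwise. Instead of its potential $x$ we mostly use the *deficit* $Y=z-x$.

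Let $I$ be the number of the other $M-1$ content patterns in which the neuron is active. It is binomial with mean
$$\Lambda:=(M-1)q .$$
The unit usage is $U=I$ for a lo-unit and $U=I+1$ for a hi-unit. Let $S(N,i)$ denote the number of units, among $N$ given ones, that are missed by $i$ independent address patterns. Given $I=i$,
$$Y\overset{d}{=}S(z,i)\ \text{ for a lo-unit},\qquad Y\overset{d}{=}S(f,i)\ \text{ for a hi-unit}.\tag{2.1}$$
Averaging over $I$ gives the Willshaw-Palm probabilities $p_{\rm Ph}$ and $p_{\rm Wh}$ of [11].

**2.2. Retrieval rules and storage capacity.** Let $p_{01}$ be the probability that a lo-unit fires and $p_{10}$ the probability that a hi-unit does not. The *output noise* is the expected number of wrong units divided by $l$,
$$\mathrm{err}:=p_{10}+\frac{1-q}{q}\,p_{01}.\tag{2.2}$$

DEFINITION 2.1. *A threshold rule (thr) fires iff $x\ge\Theta$. A potential rule (pot) is any $\{0,1\}$-valued function of $x$. A usage rule (use) is any such function of $(x,U)$. Rules may depend on all parameters of the model. For $*\in\{\rm thr,pot,use\}$, let $\mathrm{err}_*(M)$ be the least output noise in the class. For fixed $0<\epsilon<1$, the pattern capacity is $M_*:=\max\{M:\mathrm{err}_*(M)\le\epsilon\}$.*

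Since a rule may never fire, $\mathrm{err}_*\le1$.

LEMMA 2.2. *Each $\mathrm{err}_*(M)$ is non-decreasing in $M$.*

*Proof.* Store one more pair. With probability $q$ this raises $U$ by one and replaces $Y$ by a variable distributed as $S(Y,1)$. Otherwise nothing changes. This transition is the same for hi- and lo-units. Thus a rule for $M+1$ pairs yields a randomized rule for $M$ pairs with the same errors. Eq. 2.2 is affine in the rule, so some deterministic rule is at least as good. For a threshold rule, the firing probability of the randomized rule is non-increasing in $Y$, so that rule is a mixture of threshold rules. □

**2.3. Sketch of the mechanism.** This subsection is heuristic apart from its definitions. Let
$$a:=-\ln(1-p),\qquad \rho_t:=e^{-at},\qquad s:=\frac{\ln(z/f)}{a},\qquad \nu:=\ln\frac1q .\tag{2.3}$$
A lo-unit has mean deficit $z\rho_I$, and a hi-unit has mean deficit $f\rho_I=z\rho_{I+s}$. So *a hi-unit looks like a lo-unit with usage $I+s$*. Further let $L:=a\Lambda$ and
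$$\psi(L):=e^L-1-\chi\frac zmL,\qquad V:=ze^{-2L}\psi(L),\qquad h:=aze^{-L},\qquad R:=\frac{h^2}{V}=\frac{za^2}{\psi(L)}.\tag{2.4}$$
We will see that the peaks of the distribution have variance about $V$ and spacing about $h$. Thus $R$ measures how well they are resolved (cf. eq. 3.51 in [11]).

A lo-unit can imitate a typical hi-unit by having $t$ additional uses and making up the remaining $s-t$ by a fluctuation within its peak. The probability of this is roughly $e^{-Q(t)}$, where
$$Q(t):=\frac{t^2}{2\Lambda}+\frac R2(s-t)^2 .\tag{2.5}$$
By eq. 2.2 it must be small compared with $q=e^{-\nu}$. We define three exponents,
$$E_{\rm thr}:=\min_{t\in\mathbb R}Q(t)=\frac{s^2}{2(\Lambda+1/R)},\qquad E_{\rm pot}:=\min_{t\in\mathbb Z}Q(t),\qquad E_{\rm use}:=Q(1).\tag{2.6}$$
Clearly $E_{\rm thr}\le E_{\rm pot}\le E_{\rm use}$. The binomial theory ignores usage fluctuations and corresponds to $Q(0)$ with $\chi=0$.

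## 3. The peaks of the Willshaw-Palm distribution

**3.1. Fixed and random pattern activity.** For random activity $S(N,i)$ is binomial. The next lemma lets us treat fixed activity in the same way. For $N=m$ the Bernoulli representation is due to Vatutin and Mikhailov [19].

LEMMA 3.1. *$S(N,i)$ is distributed as a sum of $N$ independent Bernoulli variables. It is stochastically decreasing in $i$, has mean $N\rho_i$, and has variance*
$$N\rho_i(1-\rho_i)-\chi N(N-1)\rho_i^2\Big[1-\Big(1-\frac{p}{(m-1)(1-p)}\Big)^i\Big].\tag{3.1}$$

*Proof.* Monotonicity, the mean, and the case $\chi=0$ are clear. Let $\chi=1$. One pattern misses two given units with probability $(1-p)(1-k/(m-1))$, which gives eq. 3.1.

Now draw the units of each pattern one at a time. Let $G(t)$ be the generating polynomial of the number of given units missed so far. Initially $G=t^N$. If $b$ units are available for the next draw, then $g:=\deg G\le b$, and the draw replaces $G$ by $G+(1-t)G'/b$. Suppose $g\ge1$ and all zeros $t_1,\dots,t_g$ of $G$ are real, hence non-positive. For non-real $t$,
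$$b+(1-t)\frac{G'(t)}{G(t)}=b-g+\sum_{j=1}^g\frac{1-t_j}{t-t_j}$$
has non-zero imaginary part. So the new polynomial has only real zeros as well. By induction the final polynomial is a product of at most $N$ Bernoulli generating functions. □

**3.2. Position and weight of the peaks.** We consider sequences of networks and write $\sim$ for asymptotic equality and $\asymp$ for equality up to constant factors. The following conditions will be used:

**(A)** $p\to0$, $q\to0$, $c/f\to0$, and $\limsup z/m<1$.

**(B)** $\Lambda/\nu\to\infty$, $V/\nu\to\infty$, and $a^2\Lambda\nu\to0$.

Condition (A) describes sparse patterns and heavy add noise. It implies $a\sim p$, $as\sim c/z\to0$, and $\psi(L)\asymp e^L-1$. Condition (B) will be verified in section 5 at the relevant loads.

Let $W$ be the set of integers $i$ with $|i-\Lambda|\le2\sqrt{\nu\Lambda}$. Choose $\omega\to\infty$ with $\omega=o(\sqrt\nu)$. A pair of integers $(i_0,y)$ is called *typical* if
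$$|i_0-\Lambda|\le\omega\sqrt\Lambda\quad\text{and}\quad|y-f\rho_{i_0}|\le\omega\sqrt V .$$
For a lo-unit with $I=i$ and $Y=y$ we use the coordinates
$$\xi:=\frac{i-\Lambda}{\sqrt\Lambda},\qquad\zeta:=\frac{y-z\rho_i}{\sqrt V}.$$

LEMMA 3.2. *Assume* (A) *and* (B). *Then the following estimates hold uniformly.*

1. *For $i,i_0\in W$, both $S(z,i)$ and $S(f,i)$ have variance $(1+o(1))V$, and*
$$f\rho_{i_0}-z\rho_i=(1+o(1))\,h\,(i-i_0-s).\tag{3.2}$$
2. *For a hi-unit, $(I,Y)$ is typical with probability $1-o(1)$, and each typical pair has probability $O((\Lambda V)^{-1/2})$.*
3. *If $(i_0,y)$ is typical and $i=i_0+j\in W$, then $(i,y)$ has coordinates $\xi=j/\sqrt\Lambda+O(\omega)$ and $\zeta=(1+o(1))\sqrt R\,(j-s)+O(\omega)$. Hence*
$$\sqrt{\xi^2+\zeta^2}=(1+o(1))\sqrt{2Q(j)}+o(\sqrt\nu).\tag{3.3}$$
4. *For a lo-unit, $i\in W$, and $\zeta=O(\sqrt\nu)$,*
$$\mathrm{pr}[I=i]=\Lambda^{-1/2}e^{-\xi^2/2+o(\nu)},\qquad\mathrm{pr}[Y=y\mid I=i]=V^{-1/2}e^{-\zeta^2/2+o(\nu)}.\tag{3.4}$$
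5. *For a lo-unit and fixed $\eta>0$, the probability that $I\notin W$ or $\xi^2+\zeta^2\ge2(1+\eta)\nu$ is $o(q)$.*

*Proof.* On $W$ we have $i\sim\Lambda$ and $a|i-\Lambda|\to0$. Thus $\rho_i\sim e^{-L}$ and $1-\rho_i\sim1-e^{-L}$. Since $V\le ze^{-L}$ tends to infinity, $L\le\ln m$. So the bracket in eq. 3.1 is asymptotic to $L/m$. For $N\in\{f,z\}$ the two terms of eq. 3.1 are therefore asymptotic to $ze^{-2L}(e^L-1)$ and $\chi ze^{-2L}(z/m)L$. The ratio of the second to the first stays below a constant less than one, so their difference is asymptotic to $V$. Eq. 3.2 is the mean value theorem for $z\rho_{i_0+s}-z\rho_i$, using $as\to0$. This proves claim 1.

Claim 2 follows from Chebyshev's inequality and Lemma A.1(b). Claim 3 follows from eq. 3.2 and the triangle inequality in $\mathbb R^2$. Claim 4 is Lemma A.1(c), applied to $I$ and to $S(z,i)$. It applies because $\sqrt{\nu\Lambda}=o(\Lambda)$ and $\sqrt{\nu V}=o(V)$.

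For claim 5, Lemma A.1(a) gives $\mathrm{pr}[I\notin W]\le q^{2-o(1)}$. For $i\in W$ put $b^2=\max(0,2(1+\eta)\nu-\xi^2)$. The same lemma gives $\mathrm{pr}[|\zeta|\ge b\mid I=i]\le e^{-b^2/2+o(\nu)}$. By eq. 3.4, each of the $O(\sqrt{\nu\Lambda})$ values $i\in W$ then contributes at most $\Lambda^{-1/2}e^{-(1+\eta)\nu+o(\nu)}$. The sum is $o(q)$. □

## 4. Retrieval errors of optimal rules

**4.1. Error exponents.** The following theorem confirms the sketch of section 2.3.

THEOREM 4.1. *Assume* (A) *and* (B), *and let $*\in\{\rm thr,pot,use\}$. Then*
$$\mathrm{err}_*\to0\ \text{ if }\ \liminf E_*/\nu>1,\qquad\mathrm{err}_*\to1\ \text{ if }\ \limsup E_*/\nu<1 .$$

*Proof.* **Success.** Suppose $E_*\ge(1+2\eta)\nu$ for a fixed $\eta>0$. Let $\mathcal C$ be the set of all $y$ that occur in a typical pair. We use these rules:

- pot: fire iff $Y\in\mathcal C$ (the *comb*);
- use: fire iff $(U-1,Y)$ is typical;
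- thr: fire iff $Y\le\max\mathcal C$.

In each case $p_{10}\to0$ by Lemma 3.2(2). By Lemma 3.2(5), it remains to show that a firing lo-unit with $I=i\in W$ has $\xi^2+\zeta^2\ge2(1+\eta)\nu$.

For the comb, some $(i_0,Y)$ is typical, and eq. 3.3 applies with $Q(i-i_0)\ge E_{\rm pot}$. For the usage rule, eq. 3.3 applies with $j=1$.

For the threshold, take a typical pair $(i_0,\max\mathcal C)$ and put $j=i-i_0$. If $j\le s$, Lemma 3.2(3) gives $\zeta\le-(1-o(1))\sqrt R(s-j)+O(\omega)$, and we use $Q(j)\ge E_{\rm thr}$. If $j>s$, then $j^2/(2\Lambda)\ge Q(s)\ge E_{\rm thr}$, so $\xi$ alone is large enough.

**Failure of potential and usage rules.** Suppose $E_*\le(1-2\eta)\nu$. Let $j$ be an integer with $Q(j)=E_*$, taking $j=1$ for usage rules. Then $|j|\le\sqrt{2\nu\Lambda}$, so $i_0+j\in W$ for every typical pair $(i_0,y)$. Lemma 3.2(2)–(4) gives, for large networks,
$$\mathrm{pr}_{\rm lo}[I=i_0+j,\ Y=y]\ \ge\ q^{1-\eta}\,\mathrm{pr}_{\rm hi}[I=i_0,\ Y=y].\tag{4.1}$$
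A potential rule acts identically on these two events. So does a usage rule if $j=1$, since both events have $U=i_0+1$. Summing over the typical pairs on which the hi-unit fires, we get $p_{01}\ge q^{1-\eta}(1-p_{10}-o(1))$. With eq. 2.2 this gives $\mathrm{err}\ge1-o(1)$.

**Failure of threshold rules.** Suppose $E_{\rm thr}\le(1-2\eta)\nu$. Let $t^*\in[0,s]$ be the real minimizer of $Q$. If the rule fires on no $y\in\mathcal C$, then $p_{10}\to1$. Otherwise it fires whenever $Y\le y_0$, for some typical pair $(i_0,y_0)$. Put $i=i_0+\lceil t^*\rceil\in W$. By stochastic monotonicity,
$$p_{01}\ge\mathrm{pr}[I\ge i]\cdot\mathrm{pr}[S(z,i)\le y_0].$$
Summing eq. 3.4 over $\lceil\sqrt\Lambda\rceil$ consecutive values from $i$ upwards bounds the first factor from below by $\exp(-t^{*2}/(2\Lambda)-o(\nu))$. By eq. 3.2,
$$y_0\ge z\rho_i-\sqrt V\big(\sqrt R\,(s-t^*)+o(\sqrt\nu)\big).$$
Summing eq. 3.4 over the $\lceil\sqrt V\rceil$ integers just below the right side bounds the second factor from below by $\exp(-R(s-t^*)^2/2-o(\nu))$. Hence $p_{01}\ge q^{1-\eta}$, and the output noise of such a rule tends to infinity. □

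**4.2. The number of teeth.** A *switch* of a potential rule $\phi$ is a value $x$ with $\phi(x)\ne\phi(x+1)$. The comb above has $O(\omega\sqrt\Lambda)$ switches, where $\omega$ may grow arbitrarily slowly. This cannot be reduced substantially. In particular, a band-pass neuron fails where a threshold fails.

THEOREM 4.2. *Assume* (A), (B), *and $\limsup E_{\rm thr}/\nu<1$. Then potential rules with $o(\sqrt\Lambda)$ switches have $\liminf\mathrm{err}\ge1$.*

*Proof.* We have $Q(t)=E_{\rm thr}+(R+1/\Lambda)(t-t^*)^2/2$. If $R\le1$, then $E_{\rm pot}\le E_{\rm thr}+1$ and Theorem 4.1 applies. Passing to subsequences, we may therefore assume $R\ge1$. Then $h\ge\sqrt V$. Also, $j:=\lceil s\rceil$ satisfies $j^2/(2\Lambda)\le(1-2\eta)\nu$ for some fixed $\eta>0$.

Fix $B\ge4$. For $|i_0-\Lambda|\le\omega\sqrt\Lambda$ let $J(i_0)$ be the interval with center $f\rho_{i_0}$ and radius $Bh$. Consecutive centers are $(1+o(1))h$ apart, so each switch affects $O(B)$ of these intervals. Each $i_0$ has probability $O(\Lambda^{-1/2})$. Hence, with probability $1-o(1)$, the interval $J(I)$ is defined and the rule is constant on it.

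Let $\pi$ be the probability that $J(I)$ is defined and the rule fires on all of it. Chebyshev's inequality for the hi-unit gives $1-p_{10}\le\pi+2/B^2+o(1)$. By eq. 3.2 and Chebyshev's inequality, a lo-unit with $I=i_0+j$ has $Y\in J(i_0)$ with probability at least $1/2$. By eq. 3.4, $\mathrm{pr}[I=i_0+j]\ge2q^{1-\eta}\,\mathrm{pr}[I=i_0]$. Thus $p_{01}\ge q^{1-\eta}\pi$, and so $\mathrm{err}\ge1-2/B^2-o(1)$. Finally let $B\to\infty$. □

## 5. Comparison of comb to threshold retrieval

**5.1. Pattern capacity.** We now replace (B) by a condition that does not involve $M$:

**(C)** $c/k\to\lambda\in(0,1]$, $k/\nu\to\infty$, and $p\,\nu\ln m\to0$.

For $m=n$ and $k=l$, the last two requirements hold whenever $k/\log n\to\infty$ and $k=O(n/\log^2n)$.

Regard the exponents as functions of a real variable $\Lambda>0$. Since $\psi$ is convex with $\psi(0)=0$, the product $\Lambda R$ is non-increasing in $\Lambda$. Hence so is each of the positive continuous functions $\Lambda E_*(\Lambda)$. In particular, there is a unique $\Lambda_*$ with
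$$E_*(\Lambda_*)=\nu .\tag{5.1}$$

THEOREM 5.1. *Assume* (A) *and* (C), *and let $*\in\{\rm thr,pot,use\}$. If $\Lambda_*/\nu\to\infty$, then $M_*\sim\Lambda_*/q$. If $\Lambda_*=O(\nu)$, then $M_*=O(\nu/q)$.*

*Proof.* We first show that
$$\Lambda/\nu\to\infty,\quad L\le1,\quad E_*(\Lambda)=O(\nu)\quad\Longrightarrow\quad V/\nu\to\infty.\tag{5.2}$$
For $L\le1$ we have $V\asymp za\Lambda$ and $R\asymp za/\Lambda$. If $za\ge1$, the claim is immediate. If $za<1$, then $E_{\rm thr}\asymp Rs^2\asymp c^2/V$. So $c^2/V=O(\nu)$, and the claim follows from $c/\nu\to\infty$.

Next we show that (B) holds whenever $\Lambda/\nu\to\infty$ and $E_*(\Lambda)\asymp\nu$. Since $s\sim\lambda m/f$ is bounded away from zero,
$$E_*\le Q(1)=o(1)+O(Rs^2),\qquad Rs^2\sim\frac{c^2}{z\psi(L)}.$$
Therefore $\psi(L)=O(c^2/(z\nu))$. This gives $L=O(\ln m)$ and thus $a^2\Lambda\nu=aL\nu\to0$. If $L\ge1$, then $V\asymp z/\psi(L)$, so $V/\nu$ is at least of order $z^2/c^2\to\infty$. If $L\le1$, eq. 5.2 applies.

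Now let $\Lambda_*/\nu\to\infty$ and fix $0<\eta<1$. Define $\Lambda_\pm$ by $E_*(\Lambda_\pm)=(1\mp\eta)\nu$. Because $\Lambda E_*$ is non-increasing,
$$\frac{\Lambda_*}{1+\eta}\le\Lambda_-\le\Lambda_+\le\frac{\Lambda_*}{1-\eta}.$$
Rounding $\Lambda_\pm$ to multiples of $q$ changes the exponents by factors $1+o(1)$. By Theorem 4.1, retrieval succeeds at $\Lambda_-$ and fails at $\Lambda_+$. Lemma 2.2 and $\eta\to0$ give $M_*\sim\Lambda_*/q$.

Finally let $\Lambda_*=O(\nu)$, and suppose that $qM_*/\nu\to\infty$ along a subsequence. Since $a\nu\to0$, we can choose $M\le M_*$ such that $\Lambda/\nu\to\infty$ and $L\to0$. Then $E_*(\Lambda)\le\nu\Lambda_*/\Lambda=o(\nu)$, and (B) holds by eq. 5.2. Theorem 4.1 gives $\mathrm{err}_*(M)\to1$, which contradicts Lemma 2.2. □

**5.2. Constant background activity.** Let a fixed fraction of the address population fire spontaneously, $f/m\to\delta\in(0,1)$. Then $s\to\lambda/\delta$. We write $d:=\operatorname{dist}(s,\mathbb Z)$.

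THEOREM 5.2. *Assume* (A), (C), *and $f/m\to\delta\in(0,1)$.*

1. *If $kd^2/\nu^2\to\infty$, then*
$$M_{\rm pot}\sim\frac{mn}{kl}\;\psi^{-1}\!\Big(\frac{\delta\,d^2k^2}{2m\ln(n/l)}\Big).\tag{5.3}$$
*For random activity, $\psi^{-1}(B)=\ln(1+B)$.*
2. *If $kd^2=O(\nu^2)$, then $M_{\rm pot}=O((n/l)\ln(n/l))$.*
3. *Claims 1 and 2 hold for $M_{\rm use}$ if $d$ is replaced by $|s-1|$.*
4. *If $\lambda/\delta>1$ is not an integer and $r=\lceil\lambda/\delta\rceil$, then*
$$M_{\rm thr}\sim(r!\,\epsilon)^{1/r}(n/l)^{1-1/r}.\tag{5.4}$$

*Proof.* Taking for $t$ an integer nearest to $s$, we get
$$\frac{Rd^2}{2}\le E_{\rm pot}\le\frac{Rd^2}{2}+\frac{(s+1)^2}{2\Lambda}.\tag{5.5}$$
Let $B$ be the argument of $\psi^{-1}$ in eq. 5.3. The lower bound in eq. 5.5 shows that $\Lambda_{\rm pot}$ is at least of order $\min(B,1)/p\asymp\min(kd^2/\nu,1/p)$. In case 1 we thus have $\Lambda_{\rm pot}/\nu\to\infty$. Eq. 5.5 then gives $Rd^2/2\sim\nu$ at $\Lambda_{\rm pot}$, that is, $\psi(a\Lambda_{\rm pot})\sim B$. Since $\psi^{-1}$ is concave and vanishes at zero, $a\Lambda_{\rm pot}\sim\psi^{-1}(B)$. Now apply Theorem 5.1.

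For claim 2, note that $\Lambda R=O(za)=O(k)$. Eq. 5.5 gives $\nu\Lambda_{\rm pot}=O(1+kd^2)=O(\nu^2)$, and Theorem 5.1 applies again. Claim 3 follows in the same way from $E_{\rm use}=R(s-1)^2/2+1/(2\Lambda)$.

For claim 4, fix $0<\epsilon'<1$ and choose $M$ such that $\Lambda\sim(r!\,\epsilon'q)^{1/r}$. Then $\Lambda\to0$, and $M\to\infty$ because $r\ge2$. Every hi-unit has $x\ge c$, with equality if $I=0$. So $\Theta>c$ gives $p_{10}\to1$. Among the other thresholds $\Theta=c$ is best, and it has $p_{10}=0$.

For fixed $i\ge1$, the potential of a lo-unit with $I=i$ has mean $(1+o(1))\,i\delta k$ and variance at most its mean. Also $c\sim\lambda k$, with $(r-1)\delta<\lambda<r\delta$. By Lemma A.1(a) and monotonicity in $i$, the potential reaches $c$ with probability $e^{-\Omega(k)}=o(q)$ for $i<r$, and with probability $1-o(1)$ for $i\ge r$. Thus
$$p_{01}\sim\mathrm{pr}[I\ge r]\sim\Lambda^r/r!\sim\epsilon'q,$$
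and $\mathrm{err}_{\rm thr}\to\epsilon'$. Taking $\epsilon'$ on either side of $\epsilon$ and using Lemma 2.2 proves eq. 5.4. □

As $B\to0$ we have $\psi^{-1}(B)\sim B/(1-\chi\delta)$, and as $B\to\infty$ we have $\psi^{-1}(B)\sim\ln B$. This gives eq. 1.1 and the comparison with $M_{\rm use}$ stated there. For the addresses of eq. 1.1, $s=\lambda/\delta+O(p+1/k)$. If $\lambda/\delta$ is an integer and $\alpha\le2/3$, then $kd^2=O(1)$, and claim 2 gives the resonance bound.

**5.3. A comb that does not depend on the load.** The comb of section 4.1 is tuned to $M$ and to the number $c$ of correct inputs. For constant background activity neither needs to be known. Put $\nu'=\nu+\sqrt\nu$ and $V_i=\operatorname{Var}S(z,i)$, and define the rule $\phi^*$ by
$$\text{fire iff}\quad|Y-z\rho_i|>b_i:=\sqrt{2\nu'V_i}+\nu'\quad\text{for all integers }i\ge0.\tag{5.6}$$
The neuron fires iff no integer usage explains its potential.

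THEOREM 5.3. *For all parameter values, $\phi^*$ has $p_{01}\le2qe^{-\sqrt\nu}$. Under the assumptions of Theorem 5.2(1), its output noise tends to zero for $M\sim(1-\eta)M_{\rm pot}$ and any fixed $0<\eta<1$.*

*Proof.* The first claim follows from Lemma A.1(a), conditionally on $I$, because $b_i^2\ge2\nu'(V_i+b_i/3)$.

Condition (B) holds at $\Lambda_{\rm pot}$ by the proof of Theorem 5.1. It also holds at $\Lambda\sim(1-\eta)\Lambda_{\rm pot}$, because $V\asymp ze^{-L}(1-e^{-L})$ decreases by at most a constant factor. Since $\Lambda R$ is non-increasing, $Rd^2/2\ge(1+\eta)\nu$ for large networks. In particular $h\ge\sqrt V$. We show that $\phi^*$ fires on every typical pair $(i_0,y)$. Write $D=|y-z\rho_i|$.

For $i\in W$, eq. 3.2 gives
$$D\ge(1-o(1))hd-\omega\sqrt V\ge(1-o(1))\sqrt{2(1+\eta)\nu V},$$
which exceeds $b_i\sim\sqrt{2\nu V}$.

For $i\notin W$, apply eq. 3.2 at the two ends of $W$ and use that $\rho_i$ is monotone and $s$ is bounded. This gives $D\ge h\sqrt{\nu\Lambda}\ge\sqrt{\nu V\Lambda}$. The function $g(\mu)=\mu(1-\mu/z)$ is 1-Lipschitz on $[0,z]$, and $g(f\rho_{i_0})=O(V)$. By eq. 3.1, $V_i\le g(z\rho_i)\le O(V)+D$. Hence $b_i=O(\sqrt{\nu V}+\sqrt{\nu D}+\nu)=o(D)$. □

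**5.4. Capacity as a function of the add noise.** Each false one-entry disturbs the signal, but it also samples one more synapse and so sharpens the measurement of usage. The second effect can dominate.

THEOREM 5.4. *Let $m=n$, $k=l\asymp n^\alpha$, $c\sim\lambda k$, and $f\asymp n^\beta$, where $0<\lambda\le1$ and $0<\alpha<\beta<1$. Then $M_*=n^{1-\alpha+\gamma_*+o(1)}$ with*
$$\gamma_{\rm use}=\min\{1-\alpha,\ 1+\alpha-\beta\},\qquad\gamma_{\rm thr}=\min\{\gamma_{\rm use},\ 2-2\beta\},$$
*and, provided that $d=\operatorname{dist}(s,\mathbb Z)\ge n^{-o(1)}$,*
$$\gamma_{\rm pot}=\min\big\{\gamma_{\rm use},\ \max\{2-2\beta,\ \alpha+\beta-1\}\big\}.$$

*Proof.* Conditions (A) and (C) hold, and $s\asymp n^{1-\beta}$. Let $\Lambda(t)$ solve $Q(t)=\nu$. Then $\Lambda_{\rm use}=\Lambda(1)$, while $\Lambda_{\rm thr}$ and $\Lambda_{\rm pot}$ are the minima of $\Lambda(t)$ over real and integer $t\in[0,s+1]$, respectively.

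At $\Lambda(t)$, the larger of the two terms of eq. 2.5 lies between $\nu/2$ and $\nu$. Moreover $\psi^{-1}(B)=n^{o(1)}\min(B,1)$ for polynomially bounded $B$. Hence
$$\Lambda(t)=n^{o(1)}\max\big\{t^2,\ \min\{zp(s-t)^2,\ 1/p\}\big\}.$$
For $t\le s/2$ this is at least $n^{\gamma_{\rm use}+o(1)}$, with equality at $t=0$ and $t=1$. Over real $t\ge s/2$ the minimum is $n^{o(1)}s^2$. Over integer $t\ge s/2$ it is $n^{o(1)}\max\{s^2,\min\{zpd^2,1/p\}\}$. Now insert $zp\asymp n^{\alpha+\beta-1}$ and $1/p\asymp n^{1-\alpha}$. All resulting exponents $\gamma_*$ are positive, so Theorem 5.1 applies. □

Thus combs gain a power of $n$ over thresholds exactly when $\beta>\max\{1-\alpha/3,\ (1+\alpha)/2\}$. In this range consecutive values of $f$ change $s$ by $o(1)$, so the condition on $d$ holds for all but a vanishing fraction of the $f\in[n^\beta,2n^\beta]$.

For $\alpha<3/5$, the exponent $\gamma_{\rm pot}$ has a minimum at $\beta=1-\alpha/3$. It then *increases* strictly up to $\beta=\min\{1,2-2\alpha\}$. For $\alpha\ge3/5$ it equals $1-\alpha$ for every $\beta$, whereas $\gamma_{\rm thr}\to0$ as $\beta\to1$.

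**5.5. Linear pattern activity.** The comb also works for $k\asymp m$, where the binomial approximation is known to be very inaccurate [10, 11].

THEOREM 5.5. *Fix $0<p<1$ and $0<q\le1/2$. Let $c/m$ and $f/m$ have positive limits as $m\to\infty$, and let $s\to s_0\notin\mathbb Z$. Then $M_{\rm thr}=O(1)$, whereas $M_{\rm pot}\sim M_{\rm use}\sim(\ln m)/(aq)$.*

*Proof.* Let $T=a^{-1}\ln(z/Y)$, with $T=\infty$ for $Y=0$. If $a\Lambda\le(1-\eta)\ln m$ for a fixed $\eta>0$, the conditional mean of $Y$ given $I$ tends to infinity in probability. The conditional variance is at most the mean. Hence, in probability, $T=I+o(1)$ for a lo-unit and $T=I+s_0+o(1)$ for a hi-unit. The rule that fires iff $Y>0$ and $\operatorname{dist}(T,\mathbb Z)>\operatorname{dist}(s_0,\mathbb Z)/2$ therefore has $\mathrm{err}\to0$.

If $a\Lambda\sim(1+\eta)\ln m$, then $Y=0$ with probability $1-o(1)$ for both kinds of unit. The laws of $I$ and $I+1$ differ by $o(1)$ in total variation. So every usage rule has $\mathrm{err}\ge p_{10}+p_{01}\ge1-o(1)$.

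Finally fix $M$. A threshold rule fires iff $T\ge\theta$ for some $\theta$, so
$$1-p_{10}-p_{01}\le\mathrm{pr}[\theta-s_0-1\le I\le\theta+1]+o(1).$$
By Lemma A.1(b), the right side is below $1-\epsilon$ if $M$ is a sufficiently large constant. Lemma 2.2 completes the proof. □

**5.6. Numerical evaluation.** The following finite example uses only rigorous bounds and holds for both kinds of activity. Let $m=n=10^7$, $k=l=10^5$, $c=92\,500$, $f=2\cdot10^6$, and $\epsilon=0.01$. Then $s\approx4.4986$.

Take $M=50$. A threshold above $c$ has $p_{10}\ge0.99^{49}>0.6$. For any other threshold consider $I=5$, which has probability greater than $1.22\cdot10^{-4}$. A lo-unit then has mean potential above $102\,500$ and, by Chebyshev's inequality, fires with probability above $0.99$. So $\mathrm{err}>0.011$, and $M_{\rm thr}<50$.

Now take $M=3001$, and fire iff $|Y-f\rho_i|\le2500$ for some $i\in\{0,\dots,50\}$. Chernoff's bound gives $\mathrm{pr}[I>50]<0.0024$, and Lemma A.1(a) gives $p_{10}\le0.0024+2e^{-6.25}<0.0063$. Each of the 51 centers is more than $6000$ away from every $z\rho_j$ with integer $j$. Hence $p_{01}\le2e^{-2\cdot3500^2/z}<1.7\cdot10^{-5}$. So $\mathrm{err}<0.008$, and $M_{\rm pot}>3000$.

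## 6. Conclusions

The excess variance and the oscillations of the Willshaw-Palm distribution have the same cause, the fluctuating unit usage. Under heavy add noise they have opposite effects. The variance limits the capacity of threshold retrieval, while the oscillations allow a neuron to recover much of the loss from its potential alone. In the error exponent, the difference between the best threshold and the best transfer function is the difference between minimizing eq. 2.5 over the reals and over the integers. The polynomial gain of the comb, the resonances, and the benefit of additional noise all follow from this.

The results concern one-step hetero-association in fully connected networks without synaptic noise, with rules that each neuron applies on its own. The comb needs a well-defined pattern activity and about $\sqrt\Lambda$ teeth, so I do not propose it as a model of biological neurons. It remains open how much of the gain survives when the activities of the stored patterns vary widely, or when retrieval is iterated.

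## Appendix A. Lemmas

LEMMA A.1. *Let $S$ be a sum of $N$ independent Bernoulli variables, with mean $\mu$ and variance $V$.*

*(a) For $t>0$, the probability $\mathrm{pr}[|S-\mu|\ge t]$ is at most $2\exp(-t^2/(2V+2t/3))$, and also at most $2\exp(-2t^2/N)$.*

*(b) $\max_y\mathrm{pr}[S=y]\le C/\sqrt V$ for an absolute constant $C$.*

*(c) If $V\to\infty$ and $y$ is an integer with $y-\mu=o(V)$, then*
$$\mathrm{pr}[S=y]=\frac{1+o(1)}{\sqrt{2\pi V}}\exp\Big(-(1+o(1))\frac{(y-\mu)^2}{2V}\Big).$$

*Proof.* Part (a) consists of the inequalities of Bernstein and Hoeffding [2]. For the rest we use Platonov's local limit theorem (see [16]): with an absolute constant $C'$,
$$\sup_{y\in\mathbb Z}\Big|\sqrt V\,\mathrm{pr}[S=y]-\frac{e^{-(y-\mu)^2/(2V)}}{\sqrt{2\pi}}\Big|\le\frac{C'}{\sqrt V}.\tag{A.1}$$
This implies (b), which is trivial for $V\le1$.

For (c), let $K(t)=\ln Ee^{tS}$. Under the law $\mathrm{pr}_t$ tilted by $e^{tS}$, the variable $S$ is again a sum of independent Bernoulli variables, with mean $K'(t)$ and variance $K''(t)$. Since $|K'''|\le K''$, we have $K''(t)\sim V$ for $t\to0$. So $K'(t)=y$ has a solution $t=(1+o(1))(y-\mu)/V$, and $ty-K(t)=(1+o(1))(y-\mu)^2/(2V)$. Now write $\mathrm{pr}[S=y]=e^{K(t)-ty}\,\mathrm{pr}_t[S=y]$ and apply eq. A.1 to $\mathrm{pr}_t$. □

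## References

[1] F.J. Anscombe. Sampling theory of the negative binomial and logarithmic series distributions. *Biometrika*, 37:358–382, 1950.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] N. Brunel and R. Zecchina. Response functions improving performance in analog attractor neural networks. arXiv:cond-mat/9402096, 1994.

[4] J.T. Buckingham and D.J. Willshaw. Performance characteristics of the associative net. *Network*, 3:407–414, 1992.

[5] J.T. Buckingham and D.J. Willshaw. On setting unit thresholds in an incompletely connected associative net. *Network*, 4:441–459, 1993.

[6] R.H. Etkin and E. Ordentlich. The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients. *IEEE Transactions on Information Theory*, 55:4932–4946, 2009.

[7] B. Graham and D. Willshaw. Improving recall from an associative memory. *Biological Cybernetics*, 72:337–346, 1995.

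[8] V. Gripon, J. Heusel, M. Löwe, and F. Vermet. A comparative study of sparse associative memories. *Journal of Statistical Physics*, 164:105–129, 2016.

[9] A. Karbasi, A.H. Salavati, A. Shokrollahi, and L.R. Varshney. Noise facilitation in associative memories of exponential capacity. *Neural Computation*, 26:2493–2526, 2014.

[10] A. Knoblauch. Statistical implications of clipped Hebbian learning of cell assemblies. *Neurocomputing*, 65–66:647–652, 2005.

[11] A. Knoblauch. Neural associative memory and the Willshaw-Palm probability distribution. *SIAM Journal on Applied Mathematics*, 69(1):169–196, 2008.

[12] A. Knoblauch, G. Palm, and F.T. Sommer. Memory capacities for synaptic and structural plasticity. *Neural Computation*, 22(2):289–341, 2010.

[13] M. Löwe and F. Vermet. On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217, 2026.

[14] M. Morita. Associative memory with nonmonotone dynamics. *Neural Networks*, 6:115–126, 1993.

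[15] G. Palm. On associative memory. *Biological Cybernetics*, 36:19–31, 1980.

[16] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory A*, 77:279–303, 1997.

[17] F.T. Sommer and G. Palm. Improved bidirectional retrieval of sparse patterns stored by Hebbian learning. *Neural Networks*, 12:281–297, 1999.

[18] K. Steinbuch. Die Lernmatrix. *Kybernetik*, 1:36–45, 1961.

[19] V.A. Vatutin and V.G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and its Applications*, 27:734–743, 1982.

[20] D.J. Willshaw, O.P. Buneman, and H.C. Longuet-Higgins. Non-holographic associative memory. *Nature*, 222:960–962, 1969.
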